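# Enforcing OWL Ontologies in Knowledge Graph Embeddings using the Euler Characteristic

Claude

*Autonomous unpublished manuscript*

**Abstract.** An embedding enforces an ontology if the axioms hold for all legal entity vectors, named or not. Non-negative embeddings are known to enforce subclasses and subproperties in this sense. We determine what can be enforced in $\mathcal{SROIQ}$, the logic underlying OWL 2 DL, when the scoring function may be any network built from arithmetic, exponentials and comparisons. For an infinite set of legal vectors the answer depends on a single integer, its Euler characteristic, and the integers that work for a knowledge base can be computed. A legal set supports every consistent knowledge base without nominals, including those with no finite model, if and only if its Euler characteristic is zero. The non-negative orthant qualifies in every dimension, while $\mathbb R^k$, $\mathbb C^k$ and the ranges of the exponential and logistic functions never do. With nominals, some consistent knowledge bases cannot be enforced at all, and enforceability is N2ExpTime-complete. Whatever can be enforced can be enforced by the SimplE score on a suitable set of non-negative vectors.

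---

Knowledge graphs usually come with an ontology that says what their symbols mean: one property implies another, a relation is transitive, everyone has exactly one mother. An embedding model generalizes by treating vectors as entities. The ontology has therefore been built into the model only if it holds for every vector that could stand for an entity.

Fatemi, Ravanbakhsh and Poole (2019) imposed this requirement on taxonomies. They showed that ComplEx and SimplE cannot meet it, and obtained a model that does, SimplE$^+$, by making entity vectors non-negative. They left richer ontologies for future work. Their negative results flip the sign of a vector in a bilinear score, so they also leave open whether non-negativity matters when the score is an arbitrary neural network.

This paper answers both questions for the logic of the Web Ontology Language (OWL). The difficulty is that OWL can count. When axioms bound the number of neighbors, one cannot fill the vector space with duplicates of a few entities, and a consistent ontology may have no finite model.

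We show that counting over all legal embeddings is governed by the Euler characteristic and by nothing else (Theorem 2). It follows that non-negative embeddings support every consistent nominal-free ontology, together with any compatible assignment of truth values to triples (Theorem 3). Unconstrained embeddings fail to do so in every dimension and for every such network (Theorem 1). We also show that the SimplE score loses nothing if the legal set can be chosen (Theorem 4), and we find the complexity of deciding enforceability (Theorem 5). These results concern exact representation over the reals. We do not propose a training method.

## Ontologies and Embeddings

Let $\mathcal E$ be a finite non-empty set of names, which denote distinct entities. A *role* is a relation name $r$ or its inverse $r^{-1}$. Each relation name is *simple* or *complex*, and the complex names are linearly ordered. We assume at least one simple name. The letters $A,B$ denote Boolean combinations of class names.

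**Knowledge bases:** A knowledge base (KB) is a finite set of statements of the following kinds.

- *Local axioms* are $\forall x:\alpha(x)$ and $\forall x,y:(x,r,y)\to\beta(x,y)$. Here $r$ is simple, and $\alpha,\beta$ are Boolean combinations of class memberships, simple triples and equalities in the variables shown.
- *Counting axioms* say that every member of $A$ has at least $n$, or at most $n$, $r$-successors in $B$, for a simple role $r$.
- *Value axioms* $A\sqsubseteq\forall r.B$ say that all $r$-successors of members of $A$ lie in $B$, for any role $r$.
- *Chain axioms* for a complex name $s$ are $w\sqsubseteq s$, $ws\sqsubseteq s$, $sw\sqsubseteq s$, $ss\sqsubseteq s$ and $s^{-1}\sqsubseteq s$. Here $w$ is a non-empty composition of roles that are simple or precede $s$.
- *Facts* are $A(a)$, $(a,r,b)$ and $\neg(a,r,b)$, with $a,b\in\mathcal E$.
- *Nominals* are axioms $\forall x:A(x)\to x=a$.

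This covers $\mathcal{SROIQ}$ (Horrocks, Kutz and Sattler 2006). One names the subconcepts, and routes existential restrictions and reflexivity axioms on a complex role through a fresh simple subrole. The new symbols are first-order definable in any model of the original KB, so the translation affects nothing below. We leave out OWL's datatypes, keys and universal property. The rule $(x,r,y)\wedge(x,s,y)\to(x,p,y)$ raised by Fatemi et al. is, for simple relations, a local axiom.

**Embeddings:** Fix an o-minimal expansion of the real field that includes the exponential function; these exist by Wilkie (1996). Call a set or function *tame* if it is definable there with parameters. Every finite network built from arithmetic, roots, $\exp$, $\log$, $\max$ and comparisons is tame. This includes tensor factorizations and networks with ReLU, logistic or softmax units.

A *legal set* is a non-empty tame set $X\subseteq\mathbb R^k$. It plays the part of $\mathcal E^*$ in Fatemi et al., and each of its vectors counts as one entity. An *embedding over $X$* assigns distinct points of $X$ to the names, a tame subset of $X$ to each class name, and a tame subset of $X^2$ to each relation name. A typical relation is $\{(\mathbf h,\mathbf t):\mu(\mathbf h,\mathbf r,\mathbf t)\ge 1/2\}$ for a tame score $\mu$.

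The embedding *enforces* a KB $\mathcal K$ if this structure, with domain $X$, is a model of $\mathcal K$. We then call $\mathcal K$ *enforceable over $X$*. A KB may fix the truth value of every triple over $\mathcal E$, so this definition includes full expressiveness.

**Sizes:** We use three standard facts (van den Dries 1998, Chapters 3, 4, 6 and 8).

- **(T1)** Sets defined by first-order formulas from tame sets are tame. Every tame family of non-empty sets has a tame choice function.
- **(T2)** A tame set is a finite disjoint union of cells. Its *Euler characteristic* $\chi$, the sum of $(-1)^{\dim}$ over the cells, does not depend on the partition. It is additive on disjoint unions and multiplicative on products. If every fiber of a tame map $D\to Y$ has exactly $d$ points, then $\chi(D)=d\,\chi(Y)$.
- **(T3)** Two tame sets are in tame bijection if and only if they have the same dimension and Euler characteristic.

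On the line the cells are points and open intervals, and $\chi$ is the number of points minus the number of intervals. Hence
$$\chi([0,\infty)^k)=0,\qquad \chi(\mathbb R^k)=\chi((0,\infty)^k)=\chi((0,1)^k)=(-1)^k .$$

The *size* $\|Y\|$ of a tame set is its cardinality if it is finite, and the symbol $\infty_{\chi(Y)}$ otherwise. Sizes form a commutative monoid $\mathbb M=\mathbb N\cup\{\infty_j:j\in\mathbb Z\}$, with
$$n+\infty_j=\infty_{n+j},\qquad \infty_i+\infty_j=\infty_{i+j}.$$
We put $0\cdot u=0$ and regard each $\infty_j$ as larger than every integer. By (T2), sizes add over disjoint unions, and a map with $d$-point fibers multiplies size by $d$.

If $Y\subseteq\mathbb R$ is tame and $\|Y\|=u_1+\dots+u_n$, then $Y$ *splits* into tame parts of these sizes. This is clear for finite $Y$. Otherwise say $u_1$ is infinite. Every open interval has tame subsets of every size, so we can take parts of sizes $u_2,\dots,u_n$ from disjoint subintervals of $Y$, leaving another subinterval unused. The remainder has size $u_1$.

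### Unconstrained Embeddings

Consider four KBs about one relation $r$.

- $\mathcal K_1$: $r$ is symmetric and irreflexive, and everyone has exactly one successor.
- $\mathcal K_2$: everyone has exactly two successors and exactly one predecessor.
- $\mathcal K_3$: everyone has exactly two successors, $a$ has no predecessor, and everyone else has exactly one.
- $\mathcal K_4$: as $\mathcal K_3$, with one successor instead of two.

The first two are nominal-free. All four are consistent: $\mathcal K_1$ has a two-element model, the rule $n\mapsto 2n,2n+1$ gives models of $\mathcal K_2$ on $\mathbb N$ and of $\mathcal K_3$ on $\mathbb N\setminus\{0\}$, and $n\mapsto n+1$ gives a model of $\mathcal K_4$.

**Theorem 1 (Obstructions).** *Enforcing $\mathcal K_1$, $\mathcal K_2$ or $\mathcal K_3$ over $X$ requires $\chi(X)$ to be even, $0$ or $-1$, respectively. No embedding enforces $\mathcal K_4$. In particular, neither $\mathcal K_1$ nor $\mathcal K_2$ is enforceable over $\mathbb R^k$ or $\mathbb C^k$.*

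**Proof.** Write $\chi=\chi(X)$. For $\mathcal K_1$, the relation $r$ is in tame bijection with $X$. The lexicographic order divides $r$ into two halves that are exchanged by reversing pairs, so $\chi$ is even. For the other KBs, compute $\chi(r)$ by projecting to heads and to tails. This gives $2\chi=\chi$, $2\chi=\chi-1$ and $\chi=\chi-1$, respectively. ∎

## Characterizing Enforceable Ontologies

We now show that counts of this kind are the only obstruction. We remove the complex relations, reduce an arbitrary embedding to a finite system of conditions on sizes, and rebuild an embedding from any solution.

### Removing Chains

Closing a tame relation under chain axioms can destroy tameness, as the transitive closure of $y=x+1$ shows. We therefore give each complex relation the largest interpretation that suitable auxiliary classes allow.

**Lemma 1.** *From $\mathcal K$ one can compute in exponential time a KB $\mathcal K'$ without complex relations, nominal-free if $\mathcal K$ is. A model of either KB yields a model of the other on the same domain by first-order definitions. In passing from $\mathcal K'$ to $\mathcal K$, classes and simple relations are unchanged, and each complex relation is a Boolean combination of class memberships of its two arguments.*

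**Proof.** For complex $s$, replace a fact $(a,s,b)$ by $(a,s',b)$ and $s'\sqsubseteq s$, with $s'$ fresh and simple. Replace $\neg(a,s,b)$ by $A(a)$, $B(b)$ and $A\sqsubseteq\forall s.\neg B$, with $A,B$ fresh. A model of $\mathcal K$ extends to these symbols by $s'=s$, $A=\{a\}$ and $B=\{b\}$.

Let $s$ be the last complex name. Since $A\sqsubseteq\forall s^{-1}.B$ is equivalent to $\neg B\sqsubseteq\forall s.\neg A$, we may assume that $s$ occurs only in its own chain axioms and in axioms $A_i\sqsubseteq\forall s.B_i$.

If $s^{-1}\sqsubseteq s$ is present, drop it and add the mirror image of each other chain axiom for $s$. For example, $ws\sqsubseteq s$ gives $sw^{-1}\sqsubseteq s$. The added axioms follow from symmetry. Conversely, if $s$ satisfies the new axioms, then $s\cap s^{-1}$ satisfies the old ones.

For each $i$ take fresh classes $P_i,Q_i$. Replace all axioms that mention $s$ by the inclusions $A_i\sqsubseteq P_i$ and $Q_i\sqsubseteq B_i$ together with the following.

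| Chain axiom | Replacement, for each $i$ |
|---|---|
| $w\sqsubseteq s$ | $P_i\sqsubseteq\forall w.Q_i$ |
| $ws\sqsubseteq s$ | $P_i\sqsubseteq\forall w.P_i$ |
| $sw\sqsubseteq s$ | $Q_i\sqsubseteq\forall w.Q_i$ |
| $ss\sqsubseteq s$ | $Q_i\sqsubseteq P_i$ |

Given a model of the old axioms, let $P_i$ contain the elements whose $s$-successors all lie in $B_i$, and let $Q_i$ contain the $s$-successors of members of $P_i$. Both inclusions hold, and each left entry of the table implies its right entry.

Given a model of the new axioms, define
$$s=\{(x,y): P_i(x)\to Q_i(y)\text{ for all }i\}.$$
Each right entry now implies its left entry, and $A_i\sqsubseteq\forall s.B_i$ holds.

Split each axiom involving $\forall w$ into value axioms, naming the intermediate concepts $\forall r_j\cdots\forall r_n.B$ by fresh classes. Then repeat with the next complex name. Each round multiplies the size by at most a polynomial in the size of $\mathcal K$, so the total is exponential. ∎

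Until Theorem 2 we assume that all relations are simple. Value axioms are then local axioms.

### From Embeddings to Counts

The *type* of an element $x$ records its classes and its loops $(x,r,x)$. An *edge* is a pair of distinct elements joined by some triple. Its *color at $x$* records the type of $x$, the type of the other end $y$, and the roles $r$ with $(x,r,y)$. If this color is $c$, we write $\bar c$ for the color at $y$. Let $C$ be the finite set of possible colors.

Let $m$ be the least integer that exceeds $|\mathcal E|$ and every number in $\mathcal K$. Put
$$\Delta=m|C|,\qquad L=7\Delta^3,\qquad N=|\mathcal E|+|C|\Delta(\Delta+1)+2L|C| .$$

The *star* of $x$ consists of its type and, for each $c$, its number of edges of color $c$, truncated at $m$. Whether the local and counting axioms hold at $x$ depends only on its star.

**Lemma 2.** *If $\mathcal K$ is enforceable over $X$, then some enforcing embedding has a set $H\subseteq X$ of at most $N$ elements, containing the named ones, such that in the graph induced on $X\setminus H$:*

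1. *each element has at most $m$ edges of each color;*
2. *each color that occurs does so on at least $L$ edges.*

**Proof.** Start with any enforcing embedding. Call $x$ *$c$-saturated* if it has at least $m$ edges of color $c$. Using (T1), let each element mark $m$ of its edges of each color, or all of them if it has fewer, and number its at most $\Delta$ marks. Delete every unmarked edge, except those between two named elements. No star changes.

For each $c$, let $H_c$ consist of $\Delta$ elements that are $c$-saturated, or of all such elements if there are fewer. Let $H$ contain the named elements, the sets $H_c$, and the other ends of all edges marked by members of the sets $H_c$.

Consider an edge $\{x,y\}$ with both ends outside $H$ that is marked only by $x$. Let $c$ be its color at $y$. Then $y$ is $c$-saturated and $y\notin H_c$, so $|H_c|=\Delta$. Since $x\notin H$, every edge between $x$ and $H_c$ is marked by $x$. There are at most $\Delta-1$ such edges, so some $z\in H_c$ is not adjacent to $x$. It has the same type as $y$.

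Replace $\{x,y\}$ by $\{x,z\}$ for the first such $z$, keeping the color and the mark. No star changes, because $y$ keeps its marked edges and $z$ was already $c$-saturated.

Make this move for the first marks of all $x$ simultaneously, then for the second marks, and so on. Moves by different elements involve different pairs, and each of the $\Delta$ rounds is first-order definable. Afterwards every edge outside $H$ is marked by both ends, which gives property 1. Stars and edges between named elements are unchanged, so $\mathcal K$ is still enforced.

Finally, while some color occurs on at least one but fewer than $L$ edges outside $H$, add the ends of those edges to $H$. Each color is removed at most once. This gives property 2 and $|H|\le N$. ∎

### From Counts to Embeddings

A *demand* is a finite family of pairs $(d_p,u_p)$ with $d_p\in\{0,\dots,m\}^C$ and $u_p\in\mathbb M$. It asks for $u_p$ elements that each have $d_p(c)$ edges of color $c$, for every $c$. Put $n_c=\sum_p d_p(c)\,u_p$. The demand is *balanced* if, for all $c$:

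- **(B1)** $n_c=n_{\bar c}$;
- **(B2)** if $c=\bar c$, then $n_c=v+v$ for some $v\in\mathbb M$;
- **(B3)** $n_c=0$ or $n_c\ge L$.

A *Möbius map* is a non-constant map $x\mapsto(\alpha x+\beta)/(\gamma x+\delta)$. It is determined by its values at three points of the projective line.

**Lemma 3.** *Let the demand be balanced, and let $X_p\subseteq[0,\infty)$ be disjoint tame sets of sizes $u_p$. There is a colored graph on $\bigcup_p X_p$, without loops or parallel edges, in which each $x\in X_p$ has exactly $d_p(c)$ edges of color $c$. It consists of finitely many single edges and finitely many families $\{\{x,g(x)\}:x\in I\}$, each with a fixed color at $x$, where $I$ is an open interval and $g$ is a Möbius map.*

**Proof.** Let $T_c$ be the disjoint union, over $p$, of $d_p(c)$ copies of $X_p$. Its members are the half-edges of color $c$. It consists of finitely many points and open intervals and has size $n_c$. Cutting an interval at a point adds one point and one interval.

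If $c\ne\bar c$, cut until $T_c$ and $T_{\bar c}$ have equally many intervals. By (B1) this is possible, and they then have equally many points. If $c=\bar c$, cut until $T_c$ has an even number of intervals. By (B2) it then has an even number of points. We can therefore pair points with points and intervals with intervals, always matching color $c$ with $\bar c$.

Each pair of points gives an edge. For each pair of intervals $(I_j,J_j)$, choose an increasing Möbius bijection $g_j:I_j\to J_j$ and join $x$ to $g_j(x)$.

There are infinitely many choices for $g_j$, and at most one is its own inverse. Indeed, if $I_j\ne J_j$, a self-inverse choice is prescribed at three or more endpoints, and if $I_j=J_j$, it is the identity. So we can make the maps $\mathrm{id},g_1,g_1^{-1},g_2,g_2^{-1},\dots$ pairwise distinct. Any two of them agree at no more than two points. The resulting multigraph has the required degrees and only finitely many loops and parallel edges.

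Let $\{x,y\}$ be a loop or a parallel edge, with color $c$ at $x$. Degrees are at most $\Delta$, so the elements within distance two of $x$ or $y$ carry at most $2\Delta(1+\Delta+\Delta^2)<L$ half-edges. By (B3) there is an edge $\{x',y'\}$, with color $c$ at $x'$, whose ends are both at distance at least two from $x$ and $y$. Replace these two edges by $\{x,y'\}$ and $\{x',y\}$.

This preserves all colored degrees. The new edges are not loops and are not parallel to old edges. They are parallel to each other only if both replaced edges were loops. So finitely many replacements remove all loops, and finitely many more then remove all parallel edges. Cutting the intervals where edges were removed gives the stated form. ∎

### The Spectrum of a Knowledge Base

A *frame* is a structure $H$ with at most $N$ elements that contains the named elements and satisfies the local axioms, facts and nominals.

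A *profile* $p$ over $H$ describes one further element. It gives the element's type, its triples with the members of $H$, and a vector $d_p\in\{0,\dots,m\}^C$ that counts its edges outside $H$. Only colors beginning with that type may have non-zero counts. The profile is *admissible* if such an element satisfies the counting axioms and nominals, and the local axioms hold at it and across each of its edges in both directions.

A *solution* over $H$ assigns a size $u_p\in\mathbb M$ to each admissible profile so that (B1)–(B3) hold and

- **(B4)** each member of $H$ satisfies the counting axioms when there are $u_p$ further elements of each profile $p$.

Condition (B4) compares a constant plus a sum of some of the $u_p$ with an integer. The *spectrum* $\mathrm{Sp}(\mathcal K)\subseteq\mathbb M$ is the set of totals $|H|+\sum_p u_p$ over all frames and solutions. For a KB with complex relations we put $\mathrm{Sp}(\mathcal K)=\mathrm{Sp}(\mathcal K')$.

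Call an embedding over a subset of $[0,\infty)$ *elementary* if its domain has a finite partition into cells such that each named point is a cell, each class is a union of cells, and each relation is a finite union of *blocks*
$$\{(x,y)\in I\times J: q(x,y)=0\},\qquad q(x,y)=\alpha xy+\beta x+\gamma y+\delta .$$
Here $I$ and $J$ are cells, and $q$ may be zero.

**Theorem 2 (Characterization).** *A KB $\mathcal K$ is enforceable over a legal set $X$ if and only if $\|X\|\in\mathrm{Sp}(\mathcal K)$. For infinite $X$, enforceability therefore depends only on $\chi(X)$. The values of $\chi$ that work form a computable finite union of progressions $\{a+bn:n\in\mathbb N\}$ with $a,b\in\mathbb Z$.*

*If $X\subseteq[0,\infty)$, the embedding can be chosen elementary. If $X=[0,\infty)^k$, its classes and relations can be chosen as Boolean combinations of sign tests of functions $\mathbf h^\top M\mathbf t+\mathbf u^\top\mathbf h+\mathbf v^\top\mathbf t+\delta$.*

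**Proof.** By Lemma 1 we may assume that all relations are simple. Restoring the complex relations preserves both special forms.

*Necessity.* Take the embedding and the set $H$ of Lemma 2. Then $H$ is a frame, and every other element has an admissible profile. The set $X_p$ of elements with profile $p$ is tame. Put $u_p=\|X_p\|$.

Let $D_c$ be the set of pairs $(x,y)$ outside $H$ that form an edge of color $c$ at $x$. Projecting to $x$ gives $\|D_c\|=n_c$. Reversing pairs maps $D_c$ bijectively onto $D_{\bar c}$, which gives (B1). If $c=\bar c$, reversal exchanges the two lexicographic halves of $D_c$, which gives (B2). Lemma 2 gives (B3), and (B4) holds because the embedding is a model. The total is $\|X\|$.

*Sufficiency on the line.* Take a solution with total $\|X\|$ and any tame $Y\subseteq[0,\infty)$ of that size. Split $Y$ into a copy of $H$ and sets $X_p$ of sizes $u_p$, and apply Lemma 3. Give each element of $X_p$ the type and the triples with $H$ that $p$ prescribes. Give each edge the triples recorded in its color.

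An edge of color $c$ from $X_p$ to $X_{p'}$ has $d_p(c)>0$ and $d_{p'}(\bar c)>0$, so its ends have the types recorded in $c$. Since there are no loops or parallel edges, every element has exactly its intended profile. The frame conditions, admissibility and (B4) now give all statements of $\mathcal K$.

After subdividing cells, the embedding is elementary. The Möbius families are unions of blocks, loops use $q=x-y$, and single edges and edges to $H$ use $q=0$. For finite $X$ we are done by transport along a bijection.

*Sufficiency in dimension $k\ge1$.* Put $u'_p=\infty_0$ if $u_p$ is infinite, and $u'_p=0$ otherwise. The new color count $n'_c$ is $\infty_0$ if $n_c$ is infinite, and $0$ otherwise. The new demand is therefore balanced. Its total is $\infty_0$, so Lemma 3 realizes it by a graph $G$ on $[0,\infty)$.

Let $Z=[0,\infty)^{k-1}\setminus\{\mathbf 0\}$, and consider the domain
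$$X'=(Y\times\{\mathbf 0\})\ \cup\ ([0,\infty)\times Z).$$
Place the previous model on $Y\times\{\mathbf 0\}$ and a copy of $G$ on each ray $[0,\infty)\times\{\mathbf z\}$. Join the new elements to $H$ as their profiles prescribe. Only profiles that already had infinitely many elements gain any, so the counting axioms still hold in $H$.

This embedding enforces $\mathcal K$. Its domain has dimension $k$ and Euler characteristic $\chi(Y)+0$. For $k=\dim X$, (T3) transports it to $X$. If $Y=[0,\infty)$, then $X'$ is the orthant itself and the embedding has the stated form.

*Computability.* There are finitely many frames up to isomorphism, and finitely many choices of which unknowns are infinite. After these choices, (B1)–(B4) and the total are expressed by a Presburger formula in the finite values and the subscripts. A Presburger-definable subset of $\mathbb Z$ is effectively a finite union of progressions. ∎

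## Non-Negative Embeddings

The half-line has size $\infty_0$, and $\infty_0+\infty_0=\infty_0$. Without nominals, this one identity solves all the counting conditions.

**Theorem 3 (Universality).** *Every consistent nominal-free KB is enforceable over a legal set $X$ if and only if $\chi(X)=0$. In particular, all such KBs are enforceable over $[0,\infty)^k$ for every $k\ge1$.*

**Proof.** Necessity follows from $\mathcal K_2$ and Theorem 1. Conversely, a non-empty set with $\chi=0$ has size $\infty_0$. By Lemma 1 and Theorem 2, it is enough to enforce a consistent nominal-free KB with only simple relations over $[0,\infty)$.

Let $\mathcal M$ be any model. For each star $p$ that occurs in $\mathcal M$, let $d_p$ be its vector of truncated counts and put $u_p=\infty_0$. A color $c$ occurs in $\mathcal M$ exactly when $\bar c$ does. So $n_c$ and $n_{\bar c}$ are both $\infty_0$ or both $0$, and the demand is balanced.

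Split $[0,\infty)$ into sets $X_p$ of size $\infty_0$ and apply Lemma 3. Assigning types and triples as before gives each element of $X_p$ the star $p$. All local and counting axioms therefore hold.

It remains to satisfy the facts. For each name $a$, choose a point $\hat a$ with the star that $a$ has in $\mathcal M$. The sets $X_p$ are infinite and degrees are bounded, so these points can be chosen at pairwise graph distance at least four.

For each edge $\{a,b\}$ between named elements of $\mathcal M$, with color $c$ at $a$, reserve an edge $\{\hat a,y\}$ of color $c$ at $\hat a$ and an edge $\{\hat b,z\}$ of color $\bar c$ at $\hat b$. All reserved edges can be distinct because $m>|\mathcal E|$. Replace each such pair by $\{\hat a,\hat b\}$ and $\{z,y\}$, with color $c$ at $\hat a$ and at $z$.

By the distance condition, no loops or parallel edges arise. No star changes. The named points now induce the same structure as in $\mathcal M$, so all positive and negative facts hold. ∎

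Thus, over non-negative vectors, a nominal-free ontology can be enforced together with any truth assignment that is consistent with it. A triple holds in all enforcing embeddings exactly when the KB entails it.

### SimplE$^+$

Theorem 3 fixes the legal set and chooses the score. We can instead fix the score and choose the legal set. The SimplE score (Kazemi and Poole 2018) is
$$\mu(\mathbf h,\mathbf r,\mathbf t)=\sigma\Big(\tfrac12\big(\langle\mathbf h^+,\mathbf r^+,\mathbf t^-\rangle+\langle\mathbf t^+,\mathbf r^-,\mathbf h^-\rangle\big)\Big),$$
where $\sigma$ is the logistic function and $\langle\mathbf x,\mathbf y,\mathbf z\rangle=\sum_\ell x_\ell y_\ell z_\ell$.

**Theorem 4 (Expressivity).** *If $\mathcal K$ is enforceable over some legal set, then it is enforced by the SimplE score over a finite union of points and polynomial arcs in a non-negative orthant. A triple is true when $\mu\ge1/2$, and classes are linear tests. No triple between named entities has $\mu=1/2$. If $\mathcal K$ makes $r$ a subproperty of $s$, then $\mu(\mathbf h,\mathbf r,\mathbf t)\le\mu(\mathbf h,\mathbf s,\mathbf t)$ for all legal $\mathbf h,\mathbf t$.*

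**Proof.** Theorem 2 gives an elementary embedding over some $Y\subseteq[0,1]$. List the blocks that it uses, and scale each $q$ so that $|q|\le1$ on $[0,1]^2$. For a relation $r$ and cells $I,J$, define
$$F_{r,I,J}(x,y)=-\prod q(x,y)^2 ,$$
where the product runs over the listed blocks on $I\times J$ that are contained in $r$. An empty product is $1$. If both cells are points, use instead the constant $1$ or $-1$, according to whether the triple is true.

On $I\times J$ we have $F_{r,I,J}\ge0$ exactly on $r$. If $r\subseteq s$, then $F_{r,I,J}\le F_{s,I,J}$, since any additional factors lie in $[0,1]$.

Let $D\ge1$ bound the degrees of these polynomials. Use one coordinate for each $\ell=(I,J,i,j)$ with $0\le i,j\le D$, and embed $x\in Y$ as
$$\mathbf x^+_\ell=[x\in I]\,x^i,\qquad \mathbf x^-_\ell=[x\in J]\,x^j ,$$
where brackets denote indicators. This map is non-negative, injective, and polynomial on each cell. Its image is the legal set.

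Let $\mathbf r^+_\ell$ be twice the coefficient of $x^iy^j$ in $F_{r,I,J}$, and let $\mathbf r^-=\mathbf 0$. Then $\mu=\sigma(F_{r,I,J})$ on $I\times J$. The indicator of each cell is a coordinate, so classes are linear tests. ∎

Here some triples involving unnamed entities lie exactly on the threshold. On a bounded legal set, a uniform margin is impossible unless $\mathcal K$ has a finite model. By uniform continuity, a margin would divide the legal set into finitely many parts that determine all classes and triples. Keeping the named elements and $m$ elements of each part, or the whole part if it is smaller, would give a finite model.

### Deciding Enforceability

**Theorem 5 (Complexity).** *For every fixed infinite legal set $X$, deciding whether a KB is enforceable over $X$ is N2ExpTime-complete. So is deciding whether it is enforceable over some legal set. Without complex relations, both problems are NExpTime-complete.*

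**Proof.** Suppose that all relations are simple. Then $|C|$, $m$ and $N$ are at most exponential, and each frame and profile has an exponential-size description. Conditions (B1)–(B4) and the total depend on the values of exponentially many linear forms in the $u_p$. Let $f$ be their number. Their coefficients lie in $\{0,\dots,m\}$.

Eisenbrand and Shmonin (2006) show that a non-negative integer combination of vectors in $\{-m,\dots,m\}^f$ is such a combination of at most $2f\log_2(4fm)$ of them. Apply this to the coefficient columns of the finite unknowns of a solution. Apply it separately to the subscripts of the infinite unknowns, using their columns with both signs.

For each form with an infinite value, also retain one infinite unknown that occurs in it, with subscript $0$ if it was not already retained. Set the other unknowns to $0$. All forms keep their values, and only exponentially many unknowns are non-zero.

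We can therefore guess the frame, these profiles and which of them are infinite. What remains is an existential Presburger formula of exponential size. Satisfiability of such formulas is in NP, so both problems are in NExpTime. Lemma 1 then gives N2ExpTime in general.

For the lower bounds we use the tiling reductions of Tobies (2000), for NExpTime without chains, and Kazakov (2008), for N2ExpTime. They produce a KB that has a finite model if the tiling exists and is inconsistent otherwise. Relativize this KB to a fresh class that contains the names and both ends of every triple. A finite model then extends, by isolated elements, to an embedding over any infinite legal set. Conversely, any enforcing embedding restricts to a model of the original KB. ∎

## Examples

The necessary conditions of Theorem 1 are also sufficient. For $\mathcal K_1$, take two disjoint subsets of the line of equal size and match them by (T3). For $\mathcal K_2$, give $x\in[0,1)$ the successors $x/2$ and $(x+1)/2$. For $\mathcal K_3$, give $x\in(-1,1)$ the successors $\pm(x+1)/2$, with $a=0$. Theorem 2 extends these models to all legal sets of the same sizes.

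| Legal set ($k\ge 1$) | $\chi$ | $\mathcal K_1$ | $\mathcal K_2$ | $\mathcal K_3$ | $\mathcal K_4$ |
|---|---|---|---|---|---|
| $[0,\infty)^k$ (ReLU) | $0$ | yes | yes | no | no |
| $(0,\infty)^k$ (exponential), $(0,1)^k$ (logistic), $\mathbb R^k$ | $(-1)^k$ | no | no | odd $k$ | no |
| Closed ball or simplex | $1$ | no | no | no | no |
| Sphere $S^k$ | $1+(-1)^k$ | yes | odd $k$ | no | no |

Of the three non-linearities compared by Fatemi et al., only ReLU has a range that is universal in the sense of Theorem 3. We do not claim that this explains its better empirical results. The column for $\mathcal K_3$ shows that, with nominals, no single legal set supports every enforceable KB.

## Related Work

**Non-negative factorization.** Demeester, Rocktäschel and Riedel (2016), Ding et al. (2018) and Fatemi et al. (2019) combine non-negative embeddings with inequalities between relation vectors. They use non-negativity to make a bilinear score monotone. Theorem 3 identifies a different property of the orthant, which does not depend on the score.

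**Region-based models.** Gutiérrez-Basulto and Schockaert (2018) also require axioms to hold for arbitrary vectors, and build convex models of quasi-chained rules from finite models. Later constructions cover fragments of $\mathcal{ALC}$ (Özçep, Leemhuis and Wolter 2020), $\mathcal{ELH}$ (Lacerda, Ozaki and Guimarães 2024) and DL-Lite$^{\mathcal H}$ (Lourenço et al. 2026). These three languages have the finite model property and no number restrictions. Lacerda et al. also embed infinite canonical models, using infinite unions of intervals that need not be tame.

Bourgaux et al. (2024) call a method *complete* if it embeds every consistent KB. To our knowledge, Theorem 3 is the first completeness result with finitely described regions for a description logic that lacks the finite model property. The earlier constructions offer convex regions, which ours do not.

**Finite model reasoning.** Linear systems that count element types and edges are standard in finite model reasoning (Calvanese 1996; Lutz, Sattler and Tendera 2005; Pratt-Hartmann 2005). Kopczyński and Tan (2015) show that finite spectra of two-variable logic with counting are semilinear. We borrow this approach, along with the classical edge switch for degree sequences. What is new is solving the systems over $\mathbb M$ and realizing their solutions by tame relations. The replacement axioms in Lemma 1 follow Simančík (2012), with the complex relations reconstructed so as to remain tame.

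**Euler characteristic as cardinality.** Schanuel (1991) treats the Euler characteristic as a generalized count. Krajíček and Scanlon (2000) relate it to pigeonhole and parity principles for definable sets, and the obstructions in Theorem 1 are of that known kind. Our contribution is the converse: for $\mathcal{SROIQ}$, such counts decide whether an embedding exists.

## Conclusion and Future Work

Whether a $\mathcal{SROIQ}$ knowledge base can be enforced over an infinite legal set is decided by the Euler characteristic of that set. Adding dimensions or using a more powerful tame score does not change the answer while that integer stays the same. Non-negative embeddings have the value zero, which is exactly the value that supports every consistent nominal-free knowledge base.

Our constructions use either a discontinuous score or a disconnected legal set. It remains open which ontologies can be enforced by a continuous score on the whole orthant, and how embeddings that enforce counting axioms can be learned from data.

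## References

Bourgaux, C.; Guimarães, R.; Koudijs, R.; Lacerda, V.; and Ozaki, A. 2024. Knowledge base embeddings: Semantics and theoretical properties. *KR*. arXiv:2408.04913.

Calvanese, D. 1996. Finite model reasoning in description logics. *KR*.

Demeester, T.; Rocktäschel, T.; and Riedel, S. 2016. Lifted rule injection for relation embeddings. *EMNLP*.

Ding, B.; Wang, Q.; Wang, B.; and Guo, L. 2018. Improving knowledge graph embedding using simple constraints. *ACL*.

Eisenbrand, F., and Shmonin, G. 2006. Carathéodory bounds for integer cones. *Operations Research Letters* 34.

Fatemi, B.; Ravanbakhsh, S.; and Poole, D. 2019. Improved knowledge graph embedding using background taxonomic information. *AAAI*. arXiv:1812.03235.

Gutiérrez-Basulto, V., and Schockaert, S. 2018. From knowledge graph embedding to ontology embedding? *KR*. arXiv:1805.10461.

Horrocks, I.; Kutz, O.; and Sattler, U. 2006. The even more irresistible SROIQ. *KR*.

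Kazakov, Y. 2008. RIQ and SROIQ are harder than SHOIQ. *KR*.

Kazemi, S. M., and Poole, D. 2018. SimplE embedding for link prediction in knowledge graphs. *NeurIPS*.

Kopczyński, E., and Tan, T. 2015. Regular graphs and the spectra of two-variable logic with counting. *SIAM Journal on Computing* 44.

Krajíček, J., and Scanlon, T. 2000. Combinatorics with definable sets: Euler characteristics and Grothendieck rings. *Bulletin of Symbolic Logic* 6.

Lacerda, V.; Ozaki, A.; and Guimarães, R. 2024. Strong faithfulness for ELH ontology embeddings. *Transactions on Graph Data and Knowledge* 2(3).

Lourenço, B. F.; Morgan, H.; Ozaki, A.; Pavlović, A.; and Sallinger, E. 2026. BoxLitE: A faithful knowledge base embedding based on convex optimization. arXiv:2605.23937.

Lutz, C.; Sattler, U.; and Tendera, L. 2005. The complexity of finite model reasoning in description logics. *Information and Computation* 199.

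Özçep, Ö. L.; Leemhuis, M.; and Wolter, D. 2020. Cone semantics for logics with negation. *IJCAI*.

Pratt-Hartmann, I. 2005. Complexity of the two-variable fragment with counting quantifiers. *Journal of Logic, Language and Information* 14.

Schanuel, S. H. 1991. Negative sets have Euler characteristic and dimension. *Category Theory*, Lecture Notes in Mathematics 1488.

Simančík, F. 2012. Elimination of complex RIAs without automata. *Description Logics Workshop*.

Tobies, S. 2000. The complexity of reasoning with cardinality restrictions and nominals in expressive description logics. *Journal of Artificial Intelligence Research* 12.

van den Dries, L. 1998. *Tame Topology and O-minimal Structures*. Cambridge University Press.

Wilkie, A. J. 1996. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *Journal of the American Mathematical Society* 9.
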